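\documentclass[12pt]{amsart}
\usepackage[vmargin=2.6cm,hmargin=2.2cm]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[3]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
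\newcommand{\nuz}{\nu(\mathrm{d}z)}

\title[LQ with controlled jump size and unbounded weights]{Constrained LQ control with controlled jump size and unbounded weights: a sharp uniqueness criterion when the diffusion is uncontrolled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a scalar, cone-constrained stochastic linear-quadratic problem with regime switching, Poisson jumps of finite intensity, and a control that sets the jump size. The coefficients of the state equation are random and bounded. The cost weights are nonnegative and satisfy a standard or singular nondegeneracy condition, but they may be unbounded: we only ask that the total state weight $\Xi$ belong to $L^p$ for some $p>1$. Among the solutions whose supremum has a moment of order greater than one, the fully coupled stochastic Riccati equations have a minimal and a maximal one. The minimal solution gives the value and an optimal feedback. Our main result concerns models in which the control acts on the drift and the jumps but not on the diffusion. There the solution is unique if $\sum_n(1+\mu^*(1/n!))^{-1/3}=\infty$, where $\mu^*$ is the upper quantile function of $\Xi$. This holds, for example, if $\E\exp(c\,\Xi^{1/3})<\infty$ for some $c>0$. Conversely, every law with a finite $p$-th moment for which the series converges occurs in such a model with two solutions. If the diffusion is also controlled, the series must be replaced by $\sum_n(1+\mu^*(2^{-n}))^{-1/2}$. If only the drift is controlled, $\Xi\in L^p$ is enough.
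\end{abstract}

\maketitle

\subsection*{Keywords:} linear-quadratic control; regime switching; controlled jump size; stochastic Riccati equations; unbounded weights; Lavrentiev gap.
\subsection*{Mathematics Subject Classification (2020):} 60H30. 60J28. 60J76. 93E20.

\section{Introduction}

Stochastic linear-quadratic (LQ) control with random coefficients goes back to Bismut \cite{Bi}, who saw that the optimal feedback is governed by a backward stochastic differential equation (BSDE), now called the stochastic Riccati equation (SRE). For bounded data, Kohlmann and Tang \cite{KT} solved the scalar SRE and Tang \cite{Tang} solved the matrix one. Zhang, Dong and Meng \cite{ZDM} added Poisson jumps. Hu and Zhou \cite{HZ} showed that a cone constraint splits the scalar SRE into two equations, one for each sign of the state. For cone-constrained Markowitz problems in semimartingale models, Czichowsky and Schweizer \cite{CS} identified the value with the maximal solution of a coupled pair of BSDEs.

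Hu, Shi and Xu extended the constrained theory to regime switching \cite{HSX} and to jumps \cite{HSX4}. Shi and Xu \cite{SX} combined the two and introduced a second control, which depends on the mark of a jump and sets its size. For bounded coefficients and weights, they proved that the resulting system of $2\ell$ fully coupled SREs has a unique bounded nonnegative solution in the standard case, and a unique bounded uniformly positive solution in the singular case. They also showed that this solution solves the control problem. Later work treats indefinite problems with jumps \cite{DWXZ}, degenerate problems \cite{ZYM} and constrained games \cite{TLX}, again through bounded Riccati solutions. Fu, Shi and Xu \cite{FSX} allow an infinite terminal value in a dark-pool liquidation model with bounded running weights; there the controls act only on the drift and the jumps. Fan, Hu and Tang \cite{FHT} study quadratic BSDE systems with unbounded terminal data and no jumps.

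This paper keeps the model of \cite{SX}, with a scalar state, bounded state coefficients and a finite jump intensity, and removes the boundedness of all the cost weights. The control weights need no upper bound and no integrability. The state weights enter through one random variable $\Xi$, defined in \eqref{Xi}, which is assumed to lie in $L^p$ for some $p>1$. Under the nondegeneracy conditions of \cite{SX}, slightly relaxed, we construct a minimal and a maximal solution in the class of Definition \ref{def}. The minimal solution is the value of the problem and yields an optimal feedback. The maximal solution is the value over those controls whose states have moments of every order. Uniqueness therefore means that there is no Lavrentiev gap between these two values.

Our main contribution is to determine exactly which laws of $\Xi$ exclude a gap when the control does not enter the diffusion term. With $\mu^*$ the upper quantile function of $\Xi$, the condition is
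\begin{equation}\label{J}
\sum_{n\ge1}\big(1+\mu^*(1/n!)\big)^{-1/3}=\infty .
\end{equation}
Theorem \ref{Th:unique} shows that \eqref{J} implies uniqueness, for arbitrary closed cones and any finite number of regimes. Theorem \ref{Th:sharp} shows that every law with a finite $p$-th moment that violates \eqref{J} occurs in a model with two solutions in which only the jump size is controlled. Sharpness is meant in this sense; a particular model may have a unique solution although \eqref{J} fails. The cube root and the factorial both come from the finite jump intensity. Without a controlled diffusion it is expensive to move the state quickly, and a path can make only a limited number of slow moves before the horizon.

Our second contribution places \eqref{J} between the two neighbouring cases. If only the drift is controlled, uniqueness needs nothing beyond $\Xi\in L^p$. If the diffusion is controlled as well, the sharp condition becomes
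\begin{equation}\label{D}
\sum_{n\ge1}\big(1+\mu^*(2^{-n})\big)^{-1/2}=\infty .
\end{equation}
For the tail $\PP(\Xi>x)=\exp(-x^\gamma)$, condition \eqref{J} reads $\gamma\ge1/3$ and condition \eqref{D} reads $\gamma\geq1/2$. Bounded weights satisfy both, so the existence, uniqueness and verification theorems of \cite{SX} are special cases of ours. Our proofs do not use them.

Several ideas are borrowed. The verification argument follows \cite{HZ,SX}, and our stability lemma uses the method of Kobylanski \cite{Ko}. Condition \eqref{D} is a stochastic relative of Zhikov's condition \cite{Zh} for the density of smooth functions in weighted Sobolev spaces. Averaging truncations over many levels is an idea from that setting, and our treatment of large jumps is in the spirit of Gundy's decomposition \cite{Gu}. The counterexample uses two uniformly integrable martingales whose product loses mass, as in Delbaen and Schachermayer \cite{DS}, arranged like the staircase laminates of Faraco \cite{Fa}. The new step that leads to \eqref{J} is to truncate a control only at those levels that the state crosses quickly.

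Section \ref{sec:form} states the problem. Section \ref{sec:SRE} proves existence and uniqueness for the Riccati equations. Section \ref{sec:LQ} solves the LQ problem and shows that the uniqueness conditions are sharp.

\section{Problem formulation}\label{sec:form}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\PP)$ carrying the following independent objects.
\begin{itemize}
\item A Brownian motion $W=(W_1,\dots,W_{n_1})^\top$, $n_1\ge1$.
\item Independent Poisson random measures $N_1,\dots,N_{n_2}$, $n_2\geq1$, on $\R_+\times\cZ$, where $\cZ$ is a Borel subset of a Euclidean space. Each has compensator $\nuz\dd t$ with $0<\nu(\cZ)<\infty$. The vector of compensated measures is $\tilde N$.
\item A Markov chain $\alpha$ on $\cM=\{1,\dots,\ell\}$ with generator $(q^{ii'})$ and $\alpha_0=i_0$.
\end{itemize}
Let $\mathbb F=(\cF_t)$ be the augmented filtration of $(W,N,\alpha)$, and $\mathbb G=(\cG_t)$ that of $(W,N)$.

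\subsection*{Notation}
An \emph{atom} is a point $(s,z)$ charged by one of the $N_k$. Almost surely there are finitely many atoms up to time $T$, and their times differ from each other and from the jump times of $\alpha$. A function of $(\omega,s,z)$ is called predictable if it is measurable for the product of the predictable $\sigma$-field and the Borel $\sigma$-field of $\cZ$. We write $\|\cdot\|_r$ for the norm of $L^r(\PP)$, $I$ for an identity matrix, and $c$ for a positive constant that may change between occurrences. We put $\inf\emptyset=\infty$, $\eps_1=1$, $\eps_2=-1$, and
\[
y[x]:=y_1(x^+)^2+y_2(x^-)^2,\qquad y=(y_1,y_2)\in\R^2,\ x\in\R .
\]
For a law $\mu$ on $[0,\infty)$, the upper quantile function is
\[
\mu^*(y):=\inf\{x\ge0:\mu((x,\infty))\le y\},\qquad 0<y\le1 .
\]
It is nonincreasing, $\mu((\mu^*(y),\infty))\le y$, and $\mu^*(U)$ has law $\mu$ if $U$ is uniform on $(0,1)$.

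\medskip
An \emph{initial pair} $(t,\xi)$ consists of $t\in[0,T)$ and a bounded $\cF_t$-measurable $\xi$. The real-valued state starts from $X_t=\xi$ and satisfies
\begin{equation}\label{state}
\begin{aligned}
\dd X_s={}&\Big[AX_{s-}+B_1^\top u_{1}+\int_\cZ B_2^\top u_{2}\,\nuz\Big]\dd s+(CX_{s-}+Du_{1})^\top\dd W_s\\
&+\int_\cZ(EX_{s-}+Fu_{2})^\top\tilde N(\mathrm ds,\mathrm dz).
\end{aligned}
\end{equation}
A coefficient without a regime index is evaluated at $i=\alpha_{s-}$. The processes $u_2,B_2,E,F$, and $R_2$ below, depend on $z$. Let $\Pi_1\subset\R^{m_1}$ and $\Pi_2\subset\R^{m_2}$ be nonempty closed cones, convex or not. Put
\[
\|u_s\|^2:=|u_{1,s}|^2+\int_\cZ|u_{2,s}|^2\nuz,\qquad
\cR(u_s):=u_{1,s}^\top R_1u_{1,s}+\int_\cZ u_{2,s}^\top R_2u_{2,s}\,\nuz .
\]
The set $\cU$ of admissible controls consists of the $\mathbb F$-predictable $u=(u_1,u_2)$ with values in $\Pi_1\times\Pi_2$ and $\E\int_t^T\|u_s\|^2\dd s<\infty$. The LQ problem is
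\begin{equation}\label{LQ}
V(t,\xi):=\inf_{u\in\cU}J(u;t,\xi),\qquad
J(u;t,\xi):=\E\Big[G^{\alpha_T}X_T^2+\int_t^T\big(QX_s^2+\cR(u_s)\big)\dd s\Big].
\end{equation}

\begin{assumption}\label{A1}
For each $i\in\cM$, the coefficients $A^i,B_1^i,B_2^i,C^i,D^i,E^i,F^i$ are bounded, $\mathbb G$-predictable, and of the sizes required by \eqref{state}. The weights $R_1^i,R_2^i$ are $\mathbb G$-predictable, symmetric and positive semidefinite, $Q^i\ge0$ is $\mathbb G$-predictable, and $G^i\ge0$ is $\cG_T$-measurable. For some $p>1$,
\begin{equation}\label{Xi}
\Xi:=\max_{i}G^i+\int_0^T\max_iQ^i_s\dd s\in L^p(\PP).
\end{equation}
\end{assumption}

We work throughout in one of the following two cases.

\begin{assumption}[Standard case]\label{A2}
For some $\delta>0$ and all $i$, $R_1^i\ge\delta I$ and $R_2^i\ge\delta I$.
\end{assumption}

\begin{assumption}[Singular case]\label{A3}
For some $\delta>0$ and all $i$,
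\[
G^i\ge\delta,\qquad R_1^i+(D^i)^\top D^i\ge\delta I,\qquad R_2^i+(F^i)^\top F^i\ge\delta I .
\]
\end{assumption}

Assumption \ref{A3} includes the three singular cases of \cite{SX}.

The usual SDE estimates give $\sup_s|X_s|\in L^2$ for $u\in\cU$. Since the weights are unbounded, $J$ may equal $+\infty$. We shall compare $V$ with
\[
V_\infty(t,\xi):=\inf_{u\in\cU_\infty}J(u;t,\xi),\qquad
\cU_\infty:=\Big\{u\in\cU:\ \sup_{t\le s\le T}|X_s|\in L^r\text{ for all }r<\infty\Big\}.
\]
We say that $u$ has \emph{gain at most $m$} if $|u_{1,s}|\le m|X_{s-}|$ and $|u_{2,s}(z)|\le m|X_{s-}|$. For $m=\infty$ this is understood as no restriction. Controls of finite gain belong to $\cU_\infty$.

Let $E_k$ and $F_k$ be the $k$-th entry of $E$ and the $k$-th row of $F$. Set $\bar A:=A-\sum_k\int_\cZ E_k\,\nuz$ and $\bar B:=B_2-\sum_kF_k^\top$. Then \eqref{state} becomes
\begin{equation}\label{state2}
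\dd X_s=X_{s-}\dd L_s+\Big[B_1^\top u_1+\int_\cZ\bar B^\top u_2\,\nuz\Big]\dd s+(Du_1)^\top\dd W_s+\sum_k\int_\cZ F_ku_2\,N_k(\mathrm ds,\mathrm dz),
\end{equation}
where $\dd L_s=\bar A\dd s+C^\top\dd W_s+\sum_k\int_\cZ E_k\,N_k(\mathrm ds,\mathrm dz)$. The flow of the uncontrolled equation is
\[
\Phi_{s',s}:=\exp\Big(\int_{s'}^s\big(\bar A-\tfrac12|C|^2\big)\dd s''+\int_{s'}^sC^\top\dd W\Big)\prod_{s'<s''\le s}(1+\Delta L_{s''}).
\]

\section{Solvability of the Riccati equations}\label{sec:SRE}

For $P=(P_1,P_2)\in\R^2$, $\Lambda\in\R^{n_1}$ and $\Gamma=(\Gamma_{jk})\in\R^{2\times n_2}$ with columns $\Gamma_{\cdot k}$, define, for $j=1,2$,
\begin{align*}
H^i_{j1}(v,P,\Lambda)&:=v^\top\big(R_1^i+P_j(D^i)^\top D^i\big)v+2\eps_j\big(P_j(B_1^i+(D^i)^\top C^i)+(D^i)^\top\Lambda\big)^\top v,\\
\Upsilon^i_j(v,P,\Gamma)&:=v^\top R^i_2v+\sum_k(P+\Gamma_{\cdot k})\big[\eps_j(1+E^i_k)+F^i_kv\big],\\
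H^i_{j2}(v,P,\Gamma)&:=\Upsilon^i_j(v,P,\Gamma)+2\eps_jP_j(\bar B^i)^\top v-\sum_k(P_j+\Gamma_{jk}+2P_jE^i_k).
\end{align*}
Let $H^{i,*}_{j1}$ and $H^{i,*}_{j2}$ be the infima over $v\in\Pi_1$ and $v\in\Pi_2$ respectively. In this notation the Riccati system of \cite{SX} is
\begin{equation}\label{P}
\begin{cases}
\dd P^i_{j,s}=-f^i_{j,s}\dd s+(\Lambda^i_{j,s})^\top\dd W_s+\int_\cZ(\Gamma^i_{j,s})^\top\tilde N(\mathrm ds,\mathrm dz),\\
P^i_{j,T}=G^i,\qquad i\in\cM,\ j=1,2,
\end{cases}
\end{equation}
where, with $P$ evaluated at $s-$,
\begin{align*}
f^i_j:={}&(2A^i+|C^i|^2)P^i_j+2(C^i)^\top\Lambda^i_j+Q^i+\sum_{i'}q^{ii'}P^{i'}_j\\
&+H^{i,*}_{j1}(P^i,\Lambda^i_j)+\int_\cZ H^{i,*}_{j2}(P^i,\Gamma^i)\,\nuz .
\end{align*}
For $a\in[\delta,\infty]$ and $m\in\mathbb N\cup\{\infty\}$, let $\mathrm{SRE}(a,m)$ be the same system with $G^i,Q^i$ replaced by $G^i\wedge a,Q^i\wedge a$ and with both infima restricted to $|v|\le m$. Let $J^a$ be the cost with these truncated weights. Thus \eqref{P} is $\mathrm{SRE}(\infty,\infty)$.

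\begin{definition}\label{def}
A solution of $\mathrm{SRE}(a,m)$ is a family $(P^i_j,\Lambda^i_j,\Gamma^i_j)_{i\in\cM,\,j=1,2}$ that satisfies the equations and the following conditions.
\begin{enumerate}[\rm(1)]
\item $P$ is c\`adl\`ag and $\mathbb G$-adapted, and $\sup_s|P_s|\in L^{p'}$ for some $p'>1$.
\item $\Lambda,\Gamma$ are $\mathbb G$-predictable, and $\int_0^T\big(|\Lambda|^2+\int_\cZ|\Gamma|\,\nuz\big)\dd s<\infty$ a.s.
\item $P^i_j\ge c_0$ for all $i,j$, where $c_0=0$ in the standard case and $c_0$ is some positive constant in the singular case.
\end{enumerate}
\end{definition}

Two simple facts will be used repeatedly. First, a predictable set that a.s.\ contains no atom of $N_k$ is $\PP\otimes\mathrm ds\otimes\nu$-null. At an atom of $N_k$ we have $P^i_{j,s}=P^i_{j,s-}+\Gamma^i_{jk,s}$. Hence the lower bound in (3), and inequalities between two solutions, carry over a.e.\ from $P$ to $P_-+\Gamma_{\cdot k}$.

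Second, the system does not involve $i_0$, so we are free to choose the initial regime. Take $i_0=i$ and $\xi=\eps_j\one_{\Omega'\cap\{\alpha_t=i\}}$ with $\Omega'\in\cG_t$. By independence,
\begin{equation}\label{test}
\E P_t^{\alpha_t}[\xi]=\PP(\alpha_t=i)\,\E[P^i_{j,t}\one_{\Omega'}],\qquad \PP(\alpha_t=i)>0 .
\end{equation}
So an inequality for $\E P_t^{\alpha_t}[\xi]$ that holds for all $i_0$ and all $|\xi|\le1$ gives the corresponding inequality for each component of $P_t$.

The existence proof needs three lemmas.

\begin{lemma}\label{L:H}
Suppose that all components of $P$ and of $P+\Gamma_{\cdot k}$, $k\le n_2$, are at least $c_0$, with $c_0$ as in Definition \ref{def}. Then
\begin{align*}
H^i_{j1}(v)\le H^i_{j1}(0)&\ \Longrightarrow\ |v|^2+v^\top R^i_1v+|H^i_{j1}(v)|\le c(|P|^2+|\Lambda|^2),\\
H^i_{j2}(v)\le H^i_{j2}(0)&\ \Longrightarrow\ |v|^2+\Upsilon^i_j(v)+|H^i_{j2}(v)|\le c(1+|P|^2+|\Gamma|).
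\end{align*}
In particular, the infima in $\mathrm{SRE}(a,m)$ are attained, and all minimizers obey these bounds.
\end{lemma}

\begin{proof}
We drop the index $i$. The first hypothesis gives
\[
c^{-1}|v|^2\le v^\top(R_1+P_jD^\top D)v\le c(|P|+|\Lambda|)|v| .
\]
Next, $\Upsilon_j(v)\ge v^\top R_2v+\frac{c_0}2|Fv|^2-c\ge c^{-1}|v|^2-c$. The second hypothesis gives $\Upsilon_j(v)\le\Upsilon_j(0)+c|P||v|$, and $\Upsilon_j(0)\le c(|P|+|\Gamma|)$. Both claims now follow from Young's inequality.
\end{proof}

Given a solution of $\mathrm{SRE}(a,m)$, choose predictable minimizers $\hat v^i_{j1},\hat v^i_{j2}$ in its generator. This is possible because the minimizers of a Carath\'eodory function over a closed set admit a measurable selection \cite[Theorem 14.37]{RW}. The associated feedback is
\begin{equation}\label{fb}
\hat u_{1,s}=\hat v^{\alpha_{s-}}_{11,s}X_{s-}^++\hat v^{\alpha_{s-}}_{21,s}X_{s-}^-,\qquad
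\hat u_{2,s}(z)=\hat v^{\alpha_{s-}}_{12,s}(z)X_{s-}^++\hat v^{\alpha_{s-}}_{22,s}(z)X_{s-}^- .
\end{equation}
By Lemma \ref{L:H}, $\int_0^T\big(|\hat v^i_{j1}|^2+\int_\cZ|\hat v^i_{j2}|^2\nuz\big)\dd s<\infty$ a.s. Between two atoms the closed-loop state is its starting value times a continuous stochastic exponential, so it keeps its sign. Solving from one atom to the next gives a unique closed-loop state on $[t,T]$.

\begin{lemma}\label{L:ver}
Let $(P,\Lambda,\Gamma)$ solve $\mathrm{SRE}(a,m)$ and let $(t,\xi)$ be an initial pair.
\begin{enumerate}[\rm(a)]
\item The control \eqref{fb} belongs to $\cU$, and $J^a(\hat u;t,\xi)\le\E P_t^{\alpha_t}[\xi]$.
\item If $u\in\cU$ has gain at most $m$ and $\E\sup_s|P_s|X_s^2<\infty$, then $\E P_t^{\alpha_t}[\xi]\le J^a(u;t,\xi)$.
\end{enumerate}
For $m<\infty$, both statements hold without condition {\rm(3)} of Definition \ref{def}.
\end{lemma}

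\begin{proof}
Let $u=\hat u$, or let $u$ be as in (b). In the latter case we may assume $J^a(u;t,\xi)<\infty$. Put
\[
Y_s:=P_s^{\alpha_s}[X_s]+\int_t^s\big((Q\wedge a)X^2+\cR(u)\big)\dd s' .
\]
We claim that, almost surely, $Y$ is finite and
\[
\int_t^T\!\!\int_\cZ\big|(P_{s-}+\Gamma_{\cdot k})[(1+E_k)X_{s-}+F_ku_2]\big|\,\nuz\dd s<\infty .
\]
For $\hat u$ this follows from Lemma \ref{L:H}; when $m<\infty$ it follows directly from $|\hat v|\le m$ and $H(\hat v)\le H(0)$. In case (b), the integrand evaluated at an atom of $N_k$ is at most $\sup_s|P_s|X_s^2$. The integral up to the $n$-th atom therefore has finite mean for every $n$, which proves the claim.

We may thus apply the Meyer--It\^o formula \cite[Chapter IV, Theorems 70--71]{Pr} to $(X^\pm)^2$, use the product rule, and compensate the jumps of $N$ and $\alpha$. This shows that $Y-\int_t^\cdot\phi\dd s$ is a local martingale, where on $\{\eps_jX_{s-}>0\}$
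\[
\phi=X_{s-}^2\Big[H_{j1}\Big(\frac{u_1}{|X_{s-}|}\Big)-H_{j1}(\hat v_{j1})+\int_\cZ\Big(H_{j2}\Big(\frac{u_2}{|X_{s-}|}\Big)-H_{j2}(\hat v_{j2})\Big)\nuz\Big],
\]
and on $\{X_{s-}=0\}$
\[
\phi=\cR(u)+P_2|Du_1|^2+\sum_k\int_\cZ(P+\Gamma_{\cdot k})[F_ku_2]\,\nuz .
\]
The last expression vanishes if $m<\infty$, since then $u=0$ on $\{X_{s-}=0\}$. Hence $\phi\ge0$ in all cases, and $\phi=0$ for $u=\hat u$. We localize and take expectations. Dominated and monotone convergence give (b), and also (a) when $m<\infty$. When $m=\infty$, $Y$ is a nonnegative supermartingale under $\hat u$, which gives the inequality in (a).

It remains to prove $\hat u\in\cU$ when $m=\infty$. In the standard case, use $\delta\|\hat u\|^2\le\cR(\hat u)$. In the singular case, It\^o's formula, Assumption \ref{A3} and Young's inequality show that, for any control, the drift of $X^2$ is at least
\begin{equation}\label{drift}
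\tfrac\delta2\|u_s\|^2-cX_s^2-\cR(u_s).
\end{equation}
Under $\hat u$ we have $c_0\E X_\tau^2\le\E Y_\tau\le\E Y_t$ for all stopping times $\tau\in[t,T]$, and $\E\int_t^T\cR(\hat u)\dd s<\infty$. Localizing \eqref{drift} yields $\E\int_t^T\|\hat u_s\|^2\dd s<\infty$.
\end{proof}

\begin{lemma}\label{L:stab}
Let each of the sequences $(a_n)$ and $(m_n)$ be either constant or increasing to $\infty$, with limits $a$ and $m$. Let $(P^n,\Lambda^n,\Gamma^n)$ solve $\mathrm{SRE}(a_n,m_n)$, with the same $c_0$ for all $n$. Suppose that $P^n$ is monotone in $n$, and that its components are bounded by a c\`adl\`ag $\mathbb G$-adapted process $\Theta$ with $\sup_s\Theta_s\in L^p$. Then $P:=\lim_nP^n$ is the first component of a solution of $\mathrm{SRE}(a,m)$.
\end{lemma}

\begin{proof}
Both $P^n_-$ and $P^n_-+\Gamma^n_{\cdot k}$ are a.e.\ monotone in $n$. Moreover,
\begin{align*}
\E\int_0^T\!\!\int_\cZ\sup_n|\Gamma^n_{\cdot k}|\,\nuz\dd s
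&=\E\int_0^T\!\!\int_\cZ\sup_n|\Gamma^n_{\cdot k}|\,N_k(\mathrm ds,\mathrm dz)\\
&\le c\,\E\Big[N_k([0,T]\times\cZ)\sup_s\Theta_s\Big]<\infty .
\end{align*}
So $\Gamma^n$ converges a.e.\ and in $L^1$ to some $\Gamma$.

Fix $\lambda>0$ and put $\tau:=\inf\{s:\Theta_s>\lambda\}\wedge T$. Fix a component $(i,j)$ and drop it from the notation. By Lemma \ref{L:H} and $H_{j1}(0)=0$, the generators satisfy, on $(0,\tau]$,
\begin{equation}\label{gen}
f^n\le h+c|\Lambda^n|,\qquad |f^n|\le h+c|\Lambda^n|^2,
\end{equation}
for some $h\geq0$ with $\E\int_0^\tau h\dd s<\infty$. Below we specify convex functions $\varphi$ on $[0,\lambda]$ and extend them to convex $C^2$ functions on $[0,\infty)$ with bounded derivative. By convexity, the jump corrections in It\^o's formula are nonnegative and can be dropped.

First take $\varphi(y)=y^2$. It\^o's formula for $\varphi(P^n)$, localization and the first bound in \eqref{gen} give
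\begin{equation}\label{Lam}
\sup_n\E\int_0^\tau|\Lambda^n|^2\dd s<\infty .
\end{equation}
Along a subsequence, $\Lambda^n$ converges weakly in $L^2$ on $(0,\tau]$ to some $\Lambda$. By \eqref{gen}, there is $c_1>0$ with
\[
|f^l-f^n|\le2h+c_1\big(|\Lambda^l-\Lambda^n|^2+|\Lambda^n-\Lambda|^2+|\Lambda|^2\big).
\]
Now take $\varphi(y)=(e^{4c_1y}-4c_1y-1)/(4c_1)$, so that $\frac12\varphi''-2c_1\varphi'=2c_1$ on $[0,\lambda]$. For $l>n$ the difference $P^l-P^n$ has a fixed sign. With $\Delta:=|P^l-P^n|$, It\^o's formula gives
\begin{align*}
&\E\int_0^\tau\big(\tfrac12\varphi''-c_1\varphi'\big)(\Delta)\,|\Lambda^l-\Lambda^n|^2\dd s\\
&\qquad\le\E\varphi(\Delta_\tau)+\E\int_0^\tau\varphi'(\Delta)\big(2h+c_1|\Lambda^n-\Lambda|^2+c_1|\Lambda|^2\big)\dd s .
\end{align*}
The weight on the left is positive and bounded, and it converges a.e.\ as $l\to\infty$. Weak lower semicontinuity therefore yields
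\[
2c_1\E\int_0^\tau|\Lambda-\Lambda^n|^2\dd s\le\E\varphi(|P_\tau-P^n_\tau|)+\E\int_0^\tau\varphi'(|P-P^n|)(2h+c_1|\Lambda|^2)\dd s .
\]
The right side tends to zero by dominated convergence.

Along a further subsequence, all arguments of the generators converge a.e. By Lemma \ref{L:H} the minimizers then stay in a bounded set at almost every point, so the infima converge. Together with the bounds of that lemma and \eqref{gen}, this shows that $f^n$ converges in $L^1$ on $(0,\tau]$ to the generator of $\mathrm{SRE}(a,m)$ at $(P,\Lambda,\Gamma)$. The stochastic integrals converge uniformly in probability. Hence $P$ is c\`adl\`ag and the equations hold on $[0,\tau]$. Finally let $\lambda\to\infty$, and note that $\tau=T$ once $\lambda\ge\sup_s\Theta_s$.
\end{proof}

\begin{theorem}\label{Th:exist}
Let Assumption \ref{A1} and either Assumption \ref{A2} or \ref{A3} hold. Then \eqref{P} has solutions with first components $\underline P$ and $\overline P$ such that $\underline P\le P\le\overline P$ for every solution $(P,\Lambda,\Gamma)$. For every initial pair,
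\begin{equation}\label{values}
V(t,\xi)=\E\underline P^{\alpha_t}_t[\xi],\qquad V_\infty(t,\xi)=\E\overline P^{\alpha_t}_t[\xi].
\end{equation}
\end{theorem}

\begin{proof}
Let $a$ and $m$ be finite. The generator of $\mathrm{SRE}(a,m)$ is an infimum of affine functions with uniformly bounded slopes, and it equals $Q^i\wedge a$ at the origin. A BSDE with jumps that has a Lipschitz generator and square integrable data has a unique solution with $\sup_s|P_s|$, $\Lambda$ and $\Gamma$ square integrable \cite[Lemma 2.4]{TL}. Call its first component $P^{(a,m)}$. By Lemma \ref{L:ver},
\[
\E\big(P^{(a,m)}_t\big)^{\alpha_t}[\xi]=\min\{J^a(u;t,\xi):u\in\cU\text{ has gain at most }m\}.
\]
We draw three consequences by means of \eqref{test}.
\begin{itemize}
\item $P^{(a,m)}$ is nonnegative, nondecreasing in $a$ and nonincreasing in $m$.
\item In the singular case, \eqref{drift} gives $\E\xi^2\le c\,\E\big[X_T^2+\int_t^T\cR(u)\dd s\big]\le cJ^a(u;t,\xi)$. So $P^{(a,m)}\ge c_0>0$, with $c_0$ independent of $a$ and $m$.
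\item Fix $p_0\in(1,p)$. The zero control and the conditional H\"older inequality show that the components of $P^{(a,m)}_t$ are at most $\Theta_t:=c\,\E[\Xi^{p_0}|\cG_t]^{1/p_0}$, and also at most $ca$. By Doob's inequality, $\sup_t\Theta_t\in L^p$.
\end{itemize}
Lemma \ref{L:stab} now applies to each of the monotone limits
\begin{gather*}
P^{(a,\infty)}:=\lim_mP^{(a,m)},\qquad\underline P:=\lim_aP^{(a,\infty)},\\
P^{(\infty,m)}:=\lim_aP^{(a,m)},\qquad\overline P:=\lim_mP^{(\infty,m)} .
\end{gather*}
In particular, $\underline P$ and $\overline P$ give solutions of \eqref{P}.

Let $P$ come from any solution of \eqref{P}. Since $P^{(a,\infty)}$ is bounded, Lemma \ref{L:ver}(b) applies to it with every $u\in\cU$. Letting $a\to\infty$, and applying Lemma \ref{L:ver}(a) to $P$, we get
\[
\E\underline P_t^{\alpha_t}[\xi]\le V(t,\xi)\le\E P_t^{\alpha_t}[\xi].
\]
By H\"older's inequality, Lemma \ref{L:ver}(b) applies to $P$ with every $u\in\cU_\infty$. The feedback of $P^{(\infty,m)}$ has finite gain, so it lies in $\cU_\infty$. Applying Lemma \ref{L:ver}(a) to it and letting $m\to\infty$, we get
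\[
\E P_t^{\alpha_t}[\xi]\le V_\infty(t,\xi)\le\E\overline P_t^{\alpha_t}[\xi].
\]
The choices $P=\underline P$ and $P=\overline P$ prove \eqref{values}, and \eqref{test} gives the ordering.
\end{proof}

We come to uniqueness. Part (i) of the next theorem is the main result.

\begin{theorem}\label{Th:unique}
Let Assumption \ref{A1} and either Assumption \ref{A2} or \ref{A3} hold, and let $\mu$ be the law of $\Xi$. Then \eqref{P} has exactly one solution in the sense of Definition \ref{def} in each of the following situations:
\begin{enumerate}[\rm(i)]
\item $D^i=0$ for all $i$, and \eqref{J} holds;
\item \eqref{D} holds;
\item $D^i=0$ and $F^i=0$ for all $i$.
\end{enumerate}
\end{theorem}

The process $P$ determines $\Lambda$ and $\Gamma$. By \eqref{values} and \eqref{test}, it is therefore enough to prove $V_\infty(t,\xi)\le V(t,\xi)$ when $|\xi|\le1$. Fix such an initial pair and a control $u\in\cU$ with finite cost and state $X$. We shall switch $u$ off in many small steps.

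A \emph{cut} is a pair $(\sigma,\cC)$, where $\sigma$ is a stopping time with values in $(t,T]\cup\{\infty\}$, $\cC\subset\Omega\times(t,T]\times\cZ$ is predictable, and $\sigma\le s$ for every atom $(s,z)\in\cC$. It describes removing the jump control on $\cC$ and removing all control after $\sigma$. Its \emph{residue} is the increasing process
\begin{equation}\label{residue}
s\mapsto\int_t^{s\wedge\sigma}\!\!\int_\cZ|u_2|\one_\cC\,\nuz\dd s'+\one_{\{\sigma\le s\}}\big(|X_{\sigma-}|+\zeta\big),
\end{equation}
where $\zeta:=|u_{2,\sigma}(z)|$ if there is an atom $(\sigma,z)\notin\cC$, and $\zeta:=0$ otherwise. Put $r:=4p/(p-1)$.

\begin{lemma}\label{L:cut}
Let $(\sigma_n,\cC_n)$, $n\in\cN\subset\mathbb N$, be cuts with residues $K^n$. Let $\theta_n\in(0,1]$ and $g_n\ge1$ be constants such that:
\begin{enumerate}
\item[\rm(C1)] each $K^n_T$ is bounded, and $\sum_n\|K^n_T\|_\infty\,\PP(\Xi>g_n)^{1/r}<\infty$;
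\item[\rm(C2)] $\sum_n\theta_n\sqrt{g_n}\,K^n_T\in L^2$;
\item[\rm(C3)] for each $b>0$ there are a finite set $\cN_b\subset\cN$ and a constant $\lambda$ such that
\[
|X_s|>\lambda\ \Longrightarrow\ \sum_{n\in\cN_b}\theta_n\one_{\{\sigma_n\le s\}}\ge b .
\]
\end{enumerate}
Then $V_\infty(t,\xi)\le J(u;t,\xi)$.
\end{lemma}

\begin{proof}
Fix $b$ and let all sums run over $\cN_b$. Define
\[
\psi_s:=\Big(1-\frac1b\sum_n\theta_n\one_{\{\sigma_n\le s\}}\Big)^+,\qquad
\psi'_s(z):=\Big(1-\frac1b\sum_n\theta_n\one_{\{\sigma_n<s\text{ or }(s,z)\in\cC_n\}}\Big)^+ ,
\]
and $\tilde u:=(\psi_-u_1,\psi'u_2)$. The multipliers are predictable and lie in $[0,1]$. Since $\Pi_1,\Pi_2$ are cones, $\tilde u\in\cU$, and clearly $\cR(\tilde u)\le\cR(u)$.

Let $\tilde X$ be the state of $\tilde u$ and put $Z:=\tilde X-\psi X$. From \eqref{state2} and $\dd(\psi X)=\psi_-\dd X+X\dd\psi$ we obtain $Z_t=0$ and $\dd Z=Z_-\dd L+\dd K$, where
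\begin{align*}
\dd K_s={}&-\int_\cZ(\psi_{s-}-\psi'_s)\bar B^\top u_2\,\nuz\dd s-(1+\Delta L_s)X_{s-}\dd\psi_s\\
&+\sum_k\int_\cZ(\psi'_s-\psi_s)F_ku_2\,N_k(\mathrm ds,\mathrm dz).
\end{align*}
We always have
\[
0\le\psi_{s-}-\psi'_s\le\frac1b\sum_n\theta_n\one_{\{s\le\sigma_n\}}\one_{\cC_n},\qquad
0\le\psi_{s-}-\psi_s\le\frac1b\sum_n\theta_n\one_{\{\sigma_n=s\}} .
\]
At an atom $(s,z)$, the definition of a cut also gives
\[
0\le\psi'_s(z)-\psi_s\le\frac1b\sum_n\theta_n\one_{\{\sigma_n=s,\ (s,z)\notin\cC_n\}} .
\]
Hence $|\mathrm dK|\le\frac cb\sum_n\theta_n\dd K^n$. By variation of constants, $Z_s=\int_{(t,s]}\Phi_{s',s}\dd K_{s'}$, and so
\[
|Z_s|\le\frac cb\sum_n\theta_nY_s(K^n),\qquad\text{where }Y_s(K'):=\int_{(t,s]}|\Phi_{s',s}|\dd K'_{s'} .
\]
For an adapted increasing $K'$ with $K'_t=0$, the process $Y=Y(K')$ solves $\dd Y=Y_-\dd\bar L+\dd K'$. Here $\bar L$ is $L$ with its jumps $E_k$ replaced by $|1+E_k|-1$. The coefficients are bounded and $\nu$ is finite, so the Burkholder and Gronwall inequalities give
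\begin{equation}\label{flow}
\Big\|\sup_sY_s(K')\Big\|_\rho\le c_\rho\|K'_T\|_\rho,\qquad2\le\rho<\infty .
\end{equation}
By (C1), $\sup_s|Z_s|$ has all moments. By (C3), $|\psi X|\le\lambda$. Therefore $\tilde u\in\cU_\infty$.

We now use $\theta_n\sqrt\Xi\le\theta_n\sqrt{g_n}+\sqrt\Xi\,\one_{\{\Xi>g_n\}}$, the linearity of $Y(\cdot)$, estimate \eqref{flow}, and H\"older's inequality with $\frac1{2p}+\frac1r+\frac1r=\frac12$. They give
\[
b\,\Big\|\sqrt\Xi\sup_s|Z_s|\Big\|_2\le c\,\Big\|\sum_n\theta_n\sqrt{g_n}K^n_T\Big\|_2+c\,\|\Xi\|_p^{1/2}\sum_n\PP(\Xi>g_n)^{1/r}\|K^n_T\|_\infty .
\]
By (C1) and (C2), the right side is bounded uniformly in $b$. Since $|\tilde X|\le|X|+|Z|$, Minkowski's inequality yields
\[
\Big(\E\Big[G^{\alpha_T}\tilde X_T^2+\int_t^TQ\tilde X^2\dd s\Big]\Big)^{1/2}\le\Big(\E\Big[G^{\alpha_T}X_T^2+\int_t^TQX^2\dd s\Big]\Big)^{1/2}+\frac cb .
\]
Let $b\to\infty$.
\end{proof}

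\begin{proof}[Proof of Theorem \ref{Th:unique}]
Put
\[
e_s:=\int_t^s\|u\|^2\dd s',\qquad\beta_s:=\int_t^s\Big(|u_1|+\int_\cZ|u_2|\,\nuz\Big)\dd s' ,
\]
and write $e(I'),\beta(I')$ for their increments over an interval $I'$. Let $S^0_s$ be the maximum of $\sup_{[t,s]}|X|$ and of the numbers $|u_{2,s'}(z)|$ over the atoms $(s',z)$ with $t<s'\le s$. The sum of $|u_2|^2$ over all atoms has mean at most $n_2\E e_T$. Hence $S^0_T$, $\beta_T$ and $\sqrt{e_T}$ belong to $L^2$. Fix an integer $d\ge4r$.

\medskip\noindent\underline{Proof of (i).} \emph{Step 1: the constants.} Put
\[
\lambda_n:=(n!)^3,\qquad g_n:=1+\mu^*\big((n!)^{-d}\big),\qquad\theta_n:=g_n^{-1/3}.
\]
The terms of \eqref{J} are nonincreasing and $(n!)^d\le(dn)!$, so $\sum_n\theta_n=\infty$. Let $\cN:=\{n\ge n_0:\theta_n\ge n^{-2}\}$, with $n_0\ge2$ chosen in Step 2. Then
\begin{equation}\label{theta}
\sum_{n\in\cN}\theta_n=\infty,\qquad\theta_n\sqrt{g_n}=\theta_n^{-1/2}\le n\quad(n\in\cN).
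\end{equation}
The number $\theta_n$ will serve both as a weight and as the length of a time window.

\emph{Step 2: the cuts.} Let $S:=S^0\vee\beta$ and $\tau_n:=\inf\{s\in[t,T]:S_s>\lambda_n\}$. Let $O_n\in\cF_{\tau_n}$ be the event that $\tau_n\le T$ and that there is no atom $(\tau_n,z)$ with $|u_2|>n^2\lambda_n$. On $O_n$, the value $y_n:=S_{\tau_n}$ satisfies $\lambda_n\le y_n\le cn^2\lambda_n$. Choose $n_0$ so that this forces $2y_n\le\lambda_{n+1}$ for $n\ge n_0$. On $O_n$ define
\[
\tau_n':=\inf\{s\in[t,T]:S_s>2y_n\},\qquad I_n:=\big(\tau_n,\ \tau_n'\wedge(\tau_n+\theta_n)\wedge T\big],
\]
and put $I_n:=\emptyset$ off $O_n$. On $O_n$ we have $\tau_n<\tau_n'\le\tau_{n+1}$, so the intervals $I_n$ are disjoint. Let $O_n':=O_n\cap\{\tau_n'\le\tau_n+\theta_n\}$; this is the event that $S$ doubles quickly after $\tau_n$. Set
\[
\sigma_n:=\begin{cases}\tau_n&\text{on }\{\tau_n\le T\}\setminus O_n,\\ \tau_n'&\text{on }O_n',\\ \infty&\text{otherwise,}\end{cases}
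\]
and
\[
\cC_n:=\{s\le\tau_n,\ |u_2|>n^2\lambda_n\}\cup\{s\in I_n,\ |u_2|>2y_n\}.
\]
An atom in the first part of $\cC_n$ must occur at $\tau_n$, and then $O_n$ fails. An atom in the second part must occur at $\tau_n'$, and then $O_n'$ holds. So $(\sigma_n,\cC_n)$ is a cut.

In the integral in \eqref{residue}, the first part of $\cC_n$ contributes at most $\beta_{\tau_n\wedge T}\le\lambda_n$, and also at most $e_T/(n^2\lambda_n)$. The second part contributes at most $\beta(I_n)\le2y_n$. The jump term in \eqref{residue} is at most $\lambda_n$ on $\{\tau_n\le T\}\setminus O_n$ and at most $4y_n$ on $O_n'$. Thus
\begin{equation}\label{Kn}
K^n_T\le\min\Big\{\lambda_n,\frac{e_T}{n^2\lambda_n}\Big\}+\lambda_n\one_{\{S_T>n^2\lambda_n\}}+\eta_n,
\end{equation}
where
\[
\eta_n:=\beta(I_n)+4y_n\one_{O_n'}\le cn^2\lambda_n\one_{O_n}.
\]
In particular $K^n_T\le c\lambda_{n+1}$. Since $\PP(\Xi>g_n)^{1/r}\le(n!)^{-4}$, condition (C1) holds.

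\emph{Step 3: quick doubling is rare or expensive.} We show that
\begin{equation}\label{key}
\E\eta_n^2\le c\,\theta_n\,\E\big[y_n^2\one_{O_n}+e(I_n)\big].
\end{equation}
The interval $I_n$ has length at most $\theta_n$ and $\nu$ is finite. So $\beta(I_n)^2\le c\theta_ne(I_n)$ by the Cauchy--Schwarz inequality.

Split $O_n'$ according to whether an atom occurs during $I_n$. Given $\cF_{\tau_n}$, this has probability at most $n_2\nu(\cZ)\theta_n$. That part of $O_n'$ therefore contributes at most $c\theta_n\E[y_n^2\one_{O_n}]$ to $\E[y_n^2\one_{O_n'}]$.

On the rest of $O_n'$, the process $S$ climbs from $y_n$ to $2y_n$ without an atom. So either $\beta$ or $X$ moves by at least $y_n$ during $I_n$. We have $|X_-|\le2y_n$ on $I_n$, and $D=0$. Hence \eqref{state2} gives, on this event,
\[
y_n\le c\theta_ny_n+c\beta(I_n)+\sup_s\Big|\int_t^s\one_{I_n}X_-C^\top\dd W\Big| .
\]
By Doob's inequality, the last term has second moment at most $c\theta_n\E[y_n^2\one_{O_n}]$. Squaring and taking expectations completes the proof of \eqref{key}.

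On each path, the numbers $y_n$ for which $O_n$ occurs are at most $S_T$, and each is at least twice the preceding one. Thus $\sum_ny_n^2\one_{O_n}\le2S_T^2$. Also $\sum_ne(I_n)\le e_T$. Summing \eqref{key}, we find
\begin{equation}\label{eta}
\eta:=\Big(\sum_{n\in\cN}\theta_n^{-1}\eta_n^2\Big)^{1/2}\in L^2 .
\end{equation}

\emph{Step 4: condition {\rm(C2)}.} By \eqref{theta} and \eqref{Kn},
\[
\sum_{n\in\cN}\theta_n\sqrt{g_n}K^n_T\le\sum_n\min\Big\{n\lambda_n,\frac{e_T}{n\lambda_n}\Big\}+\sum_nn\lambda_n\one_{\{S_T>n^2\lambda_n\}}+\sum_{n\in\cN}\theta_n^{-1/2}\eta_n .
\]
The sequence $n\lambda_n$ at least doubles at each step. So the first sum is at most $c\sqrt{e_T}$ and the second is at most $cS_T$. In the third sum, the terms with $\lambda_n>S_T$ vanish. Each term is at most $cn^3\lambda_n\le c\lambda_{n+1}$, so the terms with $\lambda_{n+1}\le S_T$ add up to at most $cS_T$. At most one index satisfies $\lambda_n\le S_T<\lambda_{n+1}$, and its term is at most $\eta$. By \eqref{eta}, (C2) holds.

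\emph{Step 5: condition {\rm(C3)}.} Using \eqref{theta}, choose $\bar n$ so that $\cN_b:=\{n\in\cN:n\le\bar n\}$ satisfies $\sum_{n\in\cN_b}\theta_n\ge b+T$. Suppose that $|X_s|>\lambda_{\bar n+1}$. Then $\tau_{n+1}\le s$ for all $n\in\cN_b$. If $\sigma_n>s$ for such an $n$, then $O_n$ holds and $O_n'$ fails, so
\[
\tau_{n+1}-\tau_n\ge\tau_n'-\tau_n>\theta_n .
\]
The $\theta_n$ with $n\in\cN_b$ and $\sigma_n>s$ therefore add up to at most $T$. This gives (C3). Lemma \ref{L:cut} now proves (i), because $u$ was an arbitrary control of finite cost.

\medskip\noindent\underline{Proof of (ii).} This time let $S:=S^0\vee\sqrt e$ and, for $n\ge1$,
\begin{gather*}
\sigma_n:=\inf\{s\in[t,T]:S_s>2^n\},\qquad\cC_n:=\{|u_2|>2^n\},\\
g_n:=1+\mu^*(2^{-dn}),\qquad\theta_n:=g_n^{-1/2}.
\end{gather*}
Each $(\sigma_n,\cC_n)$ is a cut, and
\[
K^n_T\le2^{-n}e_{\sigma_n\wedge T}+2^{n+1}\one_{\{\sigma_n\le T\}}\le3\min\{2^n,2^{-n}S_T^2\}.
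\]
This gives (C1). It also gives $\sum_nK^n_T\le cS_T$, which is (C2). By \eqref{D} and monotonicity, $\sum_n\theta_n=\infty$. Since $|X_s|>2^n$ implies $\sigma_n\le s$, (C3) follows, and Lemma \ref{L:cut} applies.

\medskip\noindent\underline{Proof of (iii).} Here $R^i_1,R^i_2\ge\delta I$ in both the standard and the singular case. Consider the minimizers associated with $\underline P$. Comparing with $v=0$ gives
\[
\delta|\hat v^i_{jl}|^2+2\eps_j\underline P^i_j(B^i_l)^\top\hat v^i_{jl}\le0,\qquad l=1,2 .
\]
Hence $\eps_j(B^i_l)^\top\hat v^i_{jl}\le0$, and the closed-loop state satisfies $|X_s|\le|\xi\Phi_{t,s}|$. So $\hat u\in\cU_\infty$. Lemma \ref{L:ver}(a) and \eqref{values} give $V_\infty\le V$.
\end{proof}

\begin{remark}
If $\E\exp(c\,\Xi^{1/3})<\infty$ for some $c>0$, then $\mu^*(1/n!)=O((n\log n)^3)$ and \eqref{J} holds. Similarly, $\E\exp(c\,\Xi^{1/2})<\infty$ implies \eqref{D}. For example, if $\Xi\le c(1+\sup_s|W_s|^k)$, then the solution is unique for $k\le6$ when $D=0$, and for $k\le4$ in general.
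\end{remark}

\begin{remark}
If $\Xi$ is bounded, then so are $\Theta$, $P$ and $\Gamma$, and the argument for \eqref{Lam} with $\tau=T$ shows that $\Lambda$ is square integrable. We thus recover \cite[Theorems 3.1 and 3.2]{SX}, with uniqueness in a larger class.
\end{remark}

\section{Solution to the LQ problem and sharpness of the criteria}\label{sec:LQ}

\begin{theorem}\label{Th:verif}
Let Assumption \ref{A1} and either Assumption \ref{A2} or \ref{A3} hold, and let $x\in\R$. The feedback \eqref{fb} built from the minimal solution of \eqref{P} is admissible and optimal for \eqref{LQ}, and
\[
V(0,x)=\underline P^{i_0}_{1,0}(x^+)^2+\underline P^{i_0}_{2,0}(x^-)^2 .
\]
In each situation of Theorem \ref{Th:unique}, this is the only solution, and $V(0,x)$ is also the infimum of the cost over controls of finite gain.
\end{theorem}

\begin{proof}
The formula is \eqref{values}. Admissibility and optimality then follow from Lemma \ref{L:ver}(a). The feedback of $P^{(\infty,m)}$ has gain at most $m$ and cost at most $(P_0^{(\infty,m)})^{i_0}[x]$. As $m\to\infty$ this bound decreases to $\overline P_0^{i_0}[x]$, which equals $V(0,x)$ when the solution is unique.
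\end{proof}

We finally show that \eqref{J} and \eqref{D} cannot be weakened. The horizon $T$, the measure $\nu$ and the Markov chain are arbitrary.

\begin{theorem}\label{Th:sharp}
Let $\mu$ be a law on $[0,\infty)$ with a finite $p$-th moment for some $p>1$.
\begin{enumerate}[\rm(i)]
\item Suppose that \eqref{J} fails and $\Pi_2\ne\{0\}$. Then there are data satisfying Assumptions \ref{A1} and \ref{A2}, with $D=0$ and with $\Xi$ of law $\mu$, such that
\[
\underline P^{i_0}_{1,0}=V(0,1)<V_\infty(0,1)=\overline P^{i_0}_{1,0}.
\]
\item Suppose that \eqref{D} fails, $\Pi_1\ne\{0\}$ and $n_1\ge2$. Then the same holds with $F=0$ in place of $D=0$.
\end{enumerate}
In both cases all data except $G$ are constant.
\end{theorem}

\begin{proof}
\emph{Step 1: the model.} The data do not depend on the regime. Let $A,B_1,B_2,C,E,Q$ vanish and let $R_1,R_2$ be identity matrices, so that $\Xi=G$. In case (i), take a unit vector $v_0\in\Pi_2$, let the first row of $F$ be $v_0^\top$, and let all other rows of $F$ and $D$ vanish. In case (ii), take a unit vector $v_0\in\Pi_1$, let the second row of $D$ be $v_0^\top$, and let all other rows of $D$ and $F$ vanish.

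For $u\in\cU$ and $X_0=1$, the state is a square integrable martingale strongly orthogonal to $W_1$. By the It\^o isometry,
\begin{equation}\label{iso}
J(u;0,1)+1\ge\E[(1+G)X_T^2].
\end{equation}
Equality holds if the control that enters the state is a nonnegative multiple of $v_0$ and the other control is zero.

\emph{Step 2: the constants.} For a large integer $n_*$ and $n\ge0$, put
\begin{align*}
&\text{in case (i):}&g_n&:=1+\mu^*\big(1/(n+n_*)!\big),&\kappa_n&:=g_n^{-1/3},&\pi&:=2^{-n_*}/n_*!\,;\\
&\text{in case (ii):}&g_n&:=1+\mu^*(4^{-n-n_*}),&\kappa_n&:=1/2,&\pi&:=4^{-n_*}.
\end{align*}
By hypothesis, $\varsigma:=\sum_{n\ge0}(\kappa_ng_n)^{-1/2}\to0$ as $n_*\to\infty$. Let $M:=1+\mu^*(1/2)$ and fix $n_*\geq1$ so that
\[
\varsigma\le1/2,\qquad8\varsigma<\nu(\cZ)T,\qquad M\varsigma^2<1 .
\]
In case (i), $\varsigma=\sum_n\kappa_n$ and $\kappa_n$ is nonincreasing, so $\kappa_n\le1/(2n+2)$. In both cases define
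\[
r_n:=\sqrt{g_n/\kappa_n},\qquad\rho_n:=\kappa_nr_n/r_{n+1}\in(0,\tfrac12],\qquad x_n:=\prod_{l<n}\kappa_l^{-1},\qquad z_n:=\prod_{l<n}\rho_l^{-1}=\frac{x_nr_n}{r_0},
\]
and $p_n:=1/(x_nz_n)\le x_n^{-2}$. We claim that
\begin{equation}\label{quant}
1+\mu^*(\pi p_n)\ge g_n .
\end{equation}
In case (ii) this follows from $p_n\le4^{-n}$. In case (i) it follows from $p_n\le2^{-n}/n!$ and $(n+n_*)!\le2^{n+n_*}n!\,n_*!$.

\emph{Step 3: two martingales.} Choose times $T/2=t_0<t_1<\dots<T$. In case (i) we require $t_{2n+1}-t_{2n}=-\log(1-\kappa_n)/\nu(\cZ)$. This is possible because these lengths add up to at most $2\varsigma/\nu(\cZ)<T/4$.

Let $\chi_n$ be $\kappa_n^{-1}$ times the indicator of the following event of probability $\kappa_n$: in case (i), that $N_1$ has an atom during $(t_{2n},t_{2n+1}]$; in case (ii), that the increment of $W_2$ over this interval is positive. Then $\chi_n-1$ is a stochastic integral over this interval, against $\tilde N_1$ or $W_2$, with a nonnegative square integrable integrand. In case (i) the integrand equals $\kappa_n^{-1}e^{-\nu(\cZ)(t_{2n+1}-s)}$ up to the first atom of $N_1$ in the interval, and zero afterwards.

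Let $\chi_n'$ be $\rho_n^{-1}$ times the indicator of an event of probability $\rho_n$ determined by the increment of $W_1$ over $(t_{2n+1},t_{2n+2}]$. Then $\chi'_n-1$ is an integral against $W_1$ over that interval.

The variables $\chi_0,\chi_0',\chi_1,\chi_1',\dots$ are independent with mean one. Let $\Omega_l$ be the event that the first $l$ of them are nonzero, so that $\PP(\Omega_{2n})=p_n\to0$. Let $\cA_n$ be the event that the first zero is $\chi_n$, and $\cB_n$ the event that it is $\chi_n'$. Then, almost surely,
\begin{align*}
\hat X&:=\sum_nx_{n+1}\one_{\cB_n}=1+\sum_n\one_{\Omega_{2n}}x_n(\chi_n-1),\\
\hat Z&:=\sum_nz_n\one_{\cA_n}=1+\sum_n\one_{\Omega_{2n+1}}z_n(\chi_n'-1).
\end{align*}
The definitions give
\begin{equation}\label{sums}
\sum_n\frac{p_nx_n^2}{\kappa_n}=r_0\varsigma,\qquad\sum_n\frac{p_nz_n^2}{g_n}=\frac\varsigma{r_0}.
\end{equation}
By the first identity, the orthogonal series for $\hat X-1$ converges in $L^2$. So $\hat X$ is the terminal state of a control $u^\circ\in\cU$ that vanishes on $[0,T/2]$ and is of the form giving equality in \eqref{iso}.

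The partial sums $\hat Z_n:=1+\sum_{l<n}\one_{\Omega_{2l+1}}z_l(\chi_l'-1)$ form a nonnegative martingale. They equal $\hat Z$ off $\Omega_{2n}$, and $\E[\hat Z_n\one_{\Omega_{2n}}]=1/x_n\to0$. Hence $\E\hat Z=1$ and $\hat Z_n=\E[\hat Z|\cF_{t_{2n}}]$.

\emph{Step 4: the terminal weight.} Let $U_0,U_1$ be independent uniform variables determined by $W_1$ on $[0,T/2]$. Put $\Omega_*:=\{U_0<\pi\}$ and $\cB:=\bigcup_n\cB_n$. Up to a null set, the events
\[
\dots,\quad\Omega_*\cap\cA_2,\quad\Omega_*\cap\cA_1,\quad\Omega_*\cap\cA_0,\quad\Omega_*^c,\quad\Omega_*\cap\cB
\]
partition $\Omega$. Divide $(0,1)$, from left to right in this order, into intervals whose lengths are their probabilities. On each event, let $U$ be the image of $U_1$ under the increasing affine map onto the corresponding interval. Since $U_1$ is independent of the partition, $U$ is uniform. So $G:=\mu^*(U)$ has law $\mu$. It has three further properties.
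\begin{itemize}
\item On $\Omega_*\cap\cA_n$ we have $U\le\pi\sum_{l\ge n}\PP(\cA_l)\le\pi p_n$, so $1+G\ge g_n$ by \eqref{quant}.
\item On $\Omega_*\cap\cB$ we have $U\ge1-\pi\ge1/2$, so $1+G\le M$.
\item The variable $(1+G)\one_{\Omega_*^c}$ is determined by $W_1$ on $[0,T/2]$.
\end{itemize}
Since $\PP(\cA_n)\le p_n$ and $\PP(\cB_n)\le p_n\kappa_n$, \eqref{sums} yields
\[
\gamma_1:=\E\big[(1+G)\hat X^2\,\big|\,\Omega_*\big]\le Mr_0\varsigma,\qquad
0<\gamma_2:=\E\Big[\frac{\hat Z^2}{1+G}\,\Big|\,\Omega_*\Big]\le\frac\varsigma{r_0}.
\]
Therefore $\gamma_1\gamma_2\le M\varsigma^2<1$.

\emph{Step 5: the gap.} Put $\gamma_0:=\E[(1+G)\one_{\Omega_*^c}]$. The admissible control $\one_{\Omega_*}u^\circ$ shows that
\begin{equation}\label{up}
V(0,1)+1\le\gamma_0+\pi\gamma_1 .
\end{equation}
For a lower bound on $V_\infty$, let $Z:=(1+G)\one_{\Omega_*^c}+\gamma_2^{-1}\hat Z\one_{\Omega_*}$. Then
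\[
\E Z=\E\frac{Z^2}{1+G}=\gamma_0+\frac\pi{\gamma_2}.
\]
As $G\in L^p$, H\"older's inequality gives $Z\in L^{p_1}$ with $p_1:=2p/(p+1)>1$. Hence
\[
Z_n:=\E[Z|\cF_{t_{2n}}]=(1+G)\one_{\Omega_*^c}+\gamma_2^{-1}\hat Z_n\one_{\Omega_*}\longrightarrow Z\quad\text{in }L^{p_1}.
\]
Each $Z_n$ is the terminal value of an $L^p$-martingale that is a constant plus an integral against $W_1$.

Let $u\in\cU_\infty$. The product of this martingale with $X$ is a local martingale. Its supremum is integrable, because $\sup_s|X_s|$ has all moments. So $\E[Z_nX_T]=\E Z$, and in the limit $\E[ZX_T]=\E Z$. Using \eqref{iso} and $(1+G)X_T^2\ge2ZX_T-Z^2/(1+G)$, we obtain
\[
J(u;0,1)+1\ge2\E Z-\E\frac{Z^2}{1+G}=\gamma_0+\frac\pi{\gamma_2}.
\]
Together with \eqref{up}, this gives $V_\infty(0,1)-V(0,1)\ge\pi(\gamma_2^{-1}-\gamma_1)>0$. The theorem follows from \eqref{values}.
\end{proof}

\begin{remark}
If $\mu$ is carried by $[\delta,\infty)$ for some $\delta>0$, the examples also satisfy Assumption \ref{A3}. So the criteria are sharp in the singular case too. Lognormal laws violate \eqref{J}, so finiteness of all moments of $\Xi$ does not ensure uniqueness, even when $D=0$. The tails $\exp(-x^\gamma)$ with $1/3\le\gamma<1/2$ satisfy \eqref{J} and violate \eqref{D}, so the hypothesis $D=0$ cannot be dropped from Theorem \ref{Th:unique}{\rm(i)}.
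\end{remark}

\end{document}
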